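# Uncoordinated Penalties and Proximal Weights in a Distributed Exact Penalty Method over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

In the distributed exact penalty method of Li, Gu, Wu, and Wu, agent $i$ selects its own penalty parameter $c_i$ and proximal weight $\tau_i$. We ask how far these choices may disagree. We consider linearized surrogates, a compact convex domain, diminishing step-sizes, and doubly stochastic time-varying networks. On the class of nonconvex problems, the method always approaches its equilibria if and only if the agents share either the penalty or the proximal weight. If they share neither, a suitable problem makes it integrate any prescribed smooth vector field on a compact trapping region, although every positive penalty is exact for that problem. On convex problems with $L$-Lipschitz gradient, it finds a solution for all penalties above a multiplier bound if and only if the variance of the numbers $1/\tau_i$ is at most $4/L$ times their mean. We also obtain a rule that does not involve $L$ and is sharp over all network sizes. The failures occur on every admissible network, for all sufficiently small step-sizes, from an open set of common initial points.

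## 1. Introduction

Distributed methods let agents minimize a sum of private costs through local communication [1]. For nonconvex costs, Di Lorenzo and Scutari [2] combined successive convex approximation with gradient tracking. Their agents may use different surrogates, but the nonsmooth term is common to all. Li et al. [3] treated convex inequality constraints by adding an exact penalty to each local subproblem. Exact penalties also underlie the recent stochastic method in [4].

A distinctive feature of [3] is that both the proximal weight and the penalty parameter carry the index of the agent. The analysis there takes each penalty above the multipliers of the local *subproblems*, so that its value has no effect. Those multipliers depend on the iterates, and the experiments in [3] use a heuristic value. It is therefore natural to ask what happens when the agents choose independently, with penalties that are exact only for the *original* problem.

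This paper gives three answers.

(i) For nonconvex problems, the agents may disagree on either parameter, but not on both. Any disagreement on both, however small, permits arbitrary smooth dynamics on a suitable problem (Theorems 7 and 8).

(ii) For smooth convex and strongly convex problems, we characterize the proximal weights under which all penalties above a multiplier bound succeed. For any other weights, there are penalties and a planar quadratic program for which the method is attracted to an infeasible point, although the unconstrained minimizer is strictly feasible (Theorem 10).

(iii) For convex problems with unknown smoothness constant, we give a sufficient condition that trades one disagreement against the other. It is also necessary when there are two types of agents (Theorem 11).

The closest positive results concern forward-backward maps with steps $\gamma_i=1/\tau_i$. Averaged operator theory handles their convex combinations when all $\gamma_i<2/L$ [5], and under-relaxation extends the range to $4/L$ [6]. For one common step, the continuous gradient projection and proximal gradient flows are studied in [7, 8], and our convex proofs adapt the Lyapunov function of that theory. Bounds of the form $2/L_i$ also govern the uncoordinated steps of a different decentralized method in [9]. Our condition covers all steps below $4/L$ and all common steps. It restricts only the dispersion of the steps, and it cannot be improved.

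On the negative side, Charles and Rush [10] exhibited cycles in federated averaging with different client losses. In our examples all agents have the same cost and constraints, and only two scalar parameters differ. We borrow the proximal average from [11], the planar description of operator inequalities from [12], a polyhedral construction in the style of Afriat [13], and Tao's use of Nash's theorem to prove universality [14, 15].

Section 2 states the problem, and Section 3 describes the method and its averaged dynamics. Section 4 presents the results, Section 5 gives an example, and Section 6 concludes. The proofs are in the Appendix.

## 2. Problem Statement and Preparations

*2.1. Problem Statement.* We consider

$$\min_{x\in K}\ F(x):=\sum_{i=1}^N f_i(x)\qquad\text{s.t.}\quad g_s(x)\le 0\ \text{ for all } s, \tag{1}$$

with finitely many constraints. Put $p(x)=\max\{0,\max_s g_s(x)\}$. We write $\operatorname{av}$ for the average $\frac1N\sum_{i=1}^N$ over the agents.

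*2.2. Assumptions and Definition.* The following assumptions hold throughout.

**Assumption 1.** The set $K\subset\mathbb R^d$ is compact and convex. Each $f_i:\mathbb R^d\to\mathbb R$ has a Lipschitz gradient. Each $g_s:\mathbb R^d\to\mathbb R$ is convex and continuously differentiable. Some point of $K$ satisfies all constraints strictly.

**Assumption 2.** The matrices $A[k]=(a_{ij}[k])$ are doubly stochastic. Their diagonal entries and their nonzero entries are at least $\vartheta>0$. For some $B$, the union of their graphs over each block $nB\le k<(n+1)B$ is strongly connected. The step-sizes satisfy $\alpha[k]\in(0,1]$, $\sum\alpha[k]=\infty$, and $\sum\alpha[k]^2<\infty$.

**Definition 3.** For a convex $h:K\to\mathbb R$, a point $x\in K$ is *stationary* for $F+h$ if $\langle\nabla F(x),u-x\rangle+h(u)-h(x)\ge0$ for all $u\in K$. A *multiplier* at a feasible point $x$ is a vector $\lambda\ge0$ with $\lambda_sg_s(x)=0$ for all $s$ and
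$$0\in\nabla F(x)+\textstyle\sum_s\lambda_s\nabla g_s(x)+N_K(x),$$
where $N_K$ is the normal cone. For convex $F$, we call $\Lambda$ a *multiplier bound* if some solution has a multiplier with $\|\lambda\|_1\le\Lambda$.

If $x^*$ is such a solution, convexity gives

$$F(u)-F(x^*)\ge\langle\nabla F(x^*),u-x^*\rangle\ge-\Lambda p(u),\qquad u\in K. \tag{2}$$

Thus every $c>\Lambda$ is exact: the minimizers of $F+cp$ over $K$ are the solutions of (1).

## 3. Development of the Averaged Dynamics

*3.1. Local and Consensus Updates.* A *profile* is a list $(c_i,\tau_i)_{i=1}^N$ of pairs of positive numbers. Agents with the same pair have the same *type*. Put $\gamma_i=1/\tau_i$ and

$$R_i(z)=\arg\min_{u\in K}\Big\{c_ip(u)+\frac{\tau_i}{2}\|u-z\|^2\Big\}.$$

As $R_i$ is a proximal map, both $R_i$ and $2R_i-I$ are nonexpansive. With the linearized surrogate [3, (21)], Algorithm 1 of [3] reads

$$\begin{aligned}
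\tilde x_i[k]&=R_i\big(x_i[k]-\gamma_iNy_i[k]\big),\\
x_i[k+1]&=\textstyle\sum_j a_{ij}[k]\big(x_j[k]+\alpha[k](\tilde x_j[k]-x_j[k])\big),\\
y_i[k+1]&=\textstyle\sum_j a_{ij}[k]y_j[k]+\nabla f_i(x_i[k+1])-\nabla f_i(x_i[k]),
\end{aligned}\tag{3}$$

where $x_i[0]\in K$ and $y_i[0]=\nabla f_i(x_i[0])$. We call such a sequence a *run* and put $\bar x[k]=\operatorname{av}x_i[k]$. In every run, $x_i[k]-\bar x[k]\to0$ (Lemma A.1), so all agents have the same limit points.

*3.2. Averaged Response.* Define

$$T_ix=R_i(x-\gamma_i\nabla F(x)),\quad D_i(x)=T_ix-x,\quad T=\operatorname{av}T_i,\quad D=\operatorname{av}D_i.$$

Optimality of $T_ix$ means that

$$\langle\nabla F(x)+\tau_iD_i(x),\,T_ix-u\rangle+c_i\big(p(T_ix)-p(u)\big)\le0,\qquad u\in K. \tag{4}$$

Hence $T_ix=x$ exactly when $x$ is stationary for $F+c_ip$. Taking $u=x\in K$ gives

$$\langle\nabla F(x),D_i(x)\rangle+c_i\big(p(T_ix)-p(x)\big)\le-\tau_i\|D_i(x)\|^2. \tag{5}$$

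**Definition 4.** An *equilibrium* is a point $x\in K$ with $D(x)=0$.

Equilibria exist by Brouwer's theorem. The next definition fixes the meaning of our counterexamples, all of which have $f_i=F/N$.

**Definition 5.** A property holds for *all slow runs from $U$* if, for every $B$ and $\vartheta$, there is $\bar\alpha>0$ such that it holds for every run with these network constants, a common initial point in $U$, and $\sup_k\alpha[k]\le\bar\alpha$. A *trap* is an infeasible point to which all slow runs from some ball around it converge.

## 4. Convergence Results

We begin by showing that feasible equilibria are governed by the smallest penalty in the network.

**Lemma 6.** *A feasible point is an equilibrium if and only if it has a multiplier with $\|\lambda\|_1\le c_{\min}$.*

*Proof.* See Appendix (2). □

Part (i) of the next theorem is essentially contained in [2]. Part (ii) uses the proximal average [11].

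**Theorem 7.** *Let $F$ be possibly nonconvex. In each of the following cases, every limit point of every run is an equilibrium.*

*(i) All $c_i$ equal $c$. The equilibria are then the stationary points of $F+cp$.*

*(ii) All $\tau_i$ equal $\tau$. The equilibria are then the stationary points of $F+h$, where*

$$h(x)=\min\Big\{\operatorname{av}\Big[c_ip(u_i)+\frac\tau2\|u_i-x\|^2\Big]:\ u_i\in K,\ \operatorname{av}u_i=x\Big\}. \tag{6}$$

*Proof.* See Appendix (2). □

Every other profile behaves very differently.

**Theorem 8.** *Fix a profile in which neither the $c_i$ nor the $\tau_i$ are all equal. Let $X:\mathbb R^m\to\mathbb R^m$ and $W:\mathbb R^m\to\mathbb R$ be $C^\infty$. Suppose that $\Omega=\{W\le0\}$ is nonempty and compact, and that $\langle\nabla W,X\rangle<0$ on $\{W=0\}$.*

*Then, in some dimension $d$, there is a problem (1) with $F\in C^\infty$, affine constraints, and $K$ a cube, together with a compact set $U\subset K$ with nonempty interior, a linear map $\Pi$ with $\Pi U=\Omega$, and a number $\omega>0$, such that the following hold.*

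*(i) There is a strictly feasible point $x^*$ which, for every $c\ge0$, is the only stationary point of $F+cp$.*

*(ii) No point of $U$ is feasible, and $\Pi$ maps every equilibrium in $U$ to a zero of $X$.*

*(iii) For all slow runs from $U$, the average $\bar x[k]$ stays in $U$, and $\xi[k]=\Pi\bar x[k]$ satisfies*

$$\xi[k+1]=\xi[k]+\alpha[k]\big(\omega X(\xi[k])+e[k]\big),\qquad e[k]\to0,\quad\textstyle\sum_k\alpha[k]\|e[k]\|<\infty.$$

*Proof.* See Appendix (3). □

By (i) and Theorem 7, any common penalty would make every run on this problem converge to its solution $x^*$. The Lorenz field with a trapping ellipsoid is an admissible choice of $X$. So is the planar field $(1-\|\xi\|^2)\xi+\xi^\perp$ on the annulus $\frac12\le\|\xi\|\le2$, where it has no zero. The latter choice gives a complete classification.

**Corollary 9.** *For a given profile, all limit points of all runs on all problems (1) are equilibria if and only if the $c_i$ are all equal or the $\tau_i$ are all equal.*

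Convexity leaves room for disagreement on both parameters. For $0\le\mu\le L$ with $L>0$, let $\mathcal F_{\mu,L}$ consist of the functions $F$ such that $F-\frac\mu2\|\cdot\|^2$ is convex and $\nabla F$ is $L$-Lipschitz. The individual $f_i$ need not be convex. Put $\bar\gamma=\operatorname{av}\gamma_i$ and $\sigma^2=\operatorname{av}(\gamma_i-\bar\gamma)^2$.

**Theorem 10.** *Fix $\tau_1,\dots,\tau_N$, and consider the condition*

$$\operatorname{av}|1-\gamma_i\zeta|\le|1+\bar\gamma\zeta|\quad\text{for all }\zeta\in\mathbb C\text{ with }\Big|\zeta-\frac{L+\mu}2\Big|\le\frac{L-\mu}2. \tag{7}$$

*(i) Suppose that (7) holds and $F\in\mathcal F_{\mu,L}$. Then, for all positive penalties, every run converges to an equilibrium. If $c_{\min}$ exceeds a multiplier bound, the limit solves (1).*

*(ii) If (7) fails, there are positive penalties and a planar problem with a trap. Its objective is a strongly convex quadratic in $\mathcal F_{\mu,L}$, it has at most $N$ affine constraints, and its unconstrained minimizer is strictly feasible.*

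*(iii) For $\mu=0$, condition (7) is equivalent to*

$$L\sigma^2\le4\bar\gamma. \tag{8}$$

*Proof.* See Appendix (4). □

When the penalties are comparable, no knowledge of $L$ is needed.

**Theorem 11.** *Let $0\le\Lambda<c_{\min}$.*

*(i) If*

$$\operatorname{av}\Big[\Big(1-\frac{\tau_{\min}}{\tau_i}\Big)(c_i-\Lambda)\Big]\le c_{\min}-\Lambda, \tag{9}$$

*then every run on every convex problem with multiplier bound $\Lambda$ converges to a solution.*

*(ii) If the profile has two types and (9) fails, some planar strongly convex quadratic program with two linear constraints and multiplier bound $\Lambda$ has a trap.*

*Proof.* See Appendix (5). □

These theorems yield sharp rules for independent choices. Call a family of profiles and problems *safe* if every run in it converges to a solution.

**Corollary 12.** *In each family below, the penalties exceed a multiplier bound.*

*(i) The family with arbitrary $N$, $F\in\mathcal F_{0,L}$, and $\tau_i\in[\tau_-,\tau_+]$ is safe if and only if*
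$$\tau_-^{-1/2}-\tau_+^{-1/2}\le2L^{-1/2}.$$

*(ii) The family with fixed $N\ge2$, $F\in\mathcal F_{\mu,L}$ with $\mu>0$, and arbitrary $\tau_i$ is safe if and only if*
$$\frac L\mu\le\Big(\frac{\sqrt N+1}{\sqrt N-1}\Big)^2.$$

*(iii) The family with arbitrary $N$, convex $F$ with multiplier bound $\Lambda<c_-$, and $(c_i,\tau_i)\in[c_-,c_+]\times[\tau_-,\tau_+]$ is safe if and only if*
$$\frac{c_--\Lambda}{c_+-\Lambda}+\frac{\tau_-}{\tau_+}\ge1.$$

*Proof.* See Appendix (6). □

*Remark 13.* (1) The counterexamples lie outside the regime analyzed in [3], because the solutions of their local subproblems are infeasible. They show that exactness for the subproblems cannot be replaced by exactness for (1).

(2) The proof of convergence to an equilibrium in Theorem 10(i) uses only that $R_i$ maps into $K$ and $2R_i-I$ is nonexpansive. It therefore remains valid if each $c_ip$ is replaced by a private convex function on $\mathbb R^d$.

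## 5. Numerical Example

The following instance can be checked by hand. Let $N=2$, $K=[-20,20]^2$, $f_i=F/2$, and

$$F(a,b)=\tfrac12(a^2+100b^2),\qquad g_1=3.3a-3b-1,\qquad g_2=-15a-96b-1.$$

The origin minimizes $F$ and is strictly feasible, so every positive penalty is exact. At $\hat x=(10,1)$ we have $\nabla F(\hat x)=(10,100)$ and $g_1(\hat x)=29$. The points $u_i=\hat x-\gamma_i(\nabla F(\hat x)+c_i\nabla g_i)$ are as follows.

| Agent | $c_i$ | $\tau_i$ | $u_i$ | $g_1(u_i)$ | $g_2(u_i)$ |
|---|---|---|---|---|---|
| 1 | 300 | 200 | $(5,5)$ | $0.5$ | $-556$ |
| 2 | 1 | 1 | $(15,-3)$ | $57.5$ | $62$ |

Thus $p=g_i$ near $u_i$, so $T_i\hat x=u_i$. The two responses average to $\hat x$, which is a trap by Lemma A.4.

There are two simple repairs. *Lowering* $c_1$ from 300 to 2 makes (9) hold with $\Lambda=0$. Alternatively, raising $\tau_2$ to 20 makes (8) hold, although $\gamma_2$ still exceeds $4/L$. After either change, every run converges to the origin.

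## 6. Conclusions

For method (3) on nonconvex problems, agreement on one of the two local parameters is necessary and sufficient for all limit points to be equilibria. On convex problems, the permissible disagreement is described by the sharp rules of Theorem 10 and Corollary 12. We have not determined the exact convex condition for a fixed profile with three or more types, or the threshold when both $L$ and the penalty ratio are bounded.

## Appendix

### (1) Preliminaries

Below, $C$ denotes constants independent of $k$. Put $\varepsilon[k]=\max_i\|\tilde x_i[k]-T_i\bar x[k]\|$. Double stochasticity gives

$$\bar x[k+1]=\bar x[k]+\alpha[k]\big(D(\bar x[k])+b[k]\big),\qquad\|b[k]\|\le\varepsilon[k]. \tag{A.1}$$

The first lemma is a standard tracking estimate; compare [2].

**Lemma A.1.** *The sequences $\delta[k]=\max_i\|x_i[k]-\bar x[k]\|$ and $\varepsilon[k]$ are square summable. In particular, $\sum\alpha[k]\varepsilon[k]<\infty$. If $f_i=F/N$ and the initial points coincide, then $\sup\varepsilon[k]\le C\sup\alpha[k]$, where $C$ depends only on the problem, the profile, $B$, and $\vartheta$.*

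*Proof.* By [1, Proposition 1], $\|A[k]\cdots A[t]-\frac1N\mathbf 1\mathbf 1^T\|\le C\varrho^{k-t}$, where $C$ and $\varrho\in(0,1)$ depend only on $N,B,\vartheta$. All $x_i[k]$ and $\tilde x_i[k]$ lie in $K$, so $\|x_i[k+1]-x_i[k]\|\le C(\delta[k]+\alpha[k])$. Let $\delta'[k]=\max_i\|y_i[k]-\bar y[k]\|$, where $\bar y=\operatorname{av}y_i$. Unrolling (3) gives

$$\delta[k]\le C\varrho^k\delta[0]+C\sum_{t<k}\varrho^{k-t}\alpha[t],\qquad
\delta'[k]\le C\varrho^k\delta'[0]+C\sum_{t<k}\varrho^{k-t}(\delta[t]+\alpha[t]).$$

Since $N\bar y[k]=\sum_j\nabla f_j(x_j[k])$ and $R_i$ is nonexpansive, $\varepsilon[k]\le C(\delta[k]+\delta'[k])$. Convolution with a geometric sequence is bounded on $\ell^2$ and $\ell^\infty$. This proves both claims, since $\delta[0]=\delta'[0]=0$ in the second. □

**Lemma A.2.** *Let $S$ have a Lipschitz gradient, and let $h:K\to[0,\infty)$ be convex. Suppose that, for some $\nu>0$ and all $x,u_1,\dots,u_N\in K$,*

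$$h(\operatorname{av}u_i)\le h(Tx)+C\max_i\|u_i-T_ix\|, \tag{A.2}$$

$$\langle\nabla S(x),D(x)\rangle+h(Tx)-h(x)\le-\nu\|D(x)\|^2. \tag{A.3}$$

*Then, in every run, $(S+h)(\bar x[k])$ converges and every limit point is an equilibrium.*

Note that (A.2) holds whenever $h$ is Lipschitz on $K$.

*Proof.* Put $V_k=(S+h)(\bar x[k])$ and $d_k=\|D(\bar x[k])\|$. We have $\bar x[k+1]=(1-\alpha[k])\bar x[k]+\alpha[k]\operatorname{av}\tilde x_i[k]$. Smoothness of $S$, convexity of $h$, and (A.1)–(A.3) give

$$V_{k+1}\le V_k-\nu\alpha[k]d_k^2+C\alpha[k](\varepsilon[k]+\alpha[k]).$$

The last term is summable and $V_k$ is bounded below. Hence $V_k$ converges and $\sum\alpha[k]d_k^2<\infty$.

Since $D$ is Lipschitz, $|d_{k+1}-d_k|\le C\alpha[k]$. Therefore $|d_{k+1}^3-d_k^3|\le C(\alpha[k]d_k^2+\alpha[k]^2)$, so $d_k$ converges. Its limit is zero because $\sum\alpha[k]=\infty$. □

**Lemma A.3.** *Let $f_i=F/N$. Let $U=\bigcap_j\{W_j\le0\}\subset K$ be defined by finitely many smooth functions on $\mathbb R^d$. If $\langle\nabla W_j,D\rangle<0$ on $U\cap\{W_j=0\}$ for each $j$, then $\bar x[k]$ stays in $U$ for all slow runs from $U$.*

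*Proof.* By compactness, there is $\nu>0$ with $\langle\nabla W_j,D\rangle\le-\nu$ on $U\cap\{W_j\ge-\nu\}$. Let $\bar x[k]\in U$. By (A.1) and Lemma A.1, the next step changes $W_j$ by $\alpha[k](\langle\nabla W_j,D\rangle+O(\bar\alpha))$. For small $\bar\alpha$, this change is negative if $W_j\ge-\nu$, and it is less than $\nu$ otherwise. □

**Lemma A.4.** *Let $F$ be a quadratic with Hessian $H\succ0$, and let $f_i=F/N$. Let $\hat x$ be an equilibrium other than the solution. Suppose that each $T_i\hat x$ lies in $\operatorname{int}K$ and that $p$ is affine near it. Then $\hat x$ is a trap.*

*Proof.* By Lemma 6, whose proof is given next, a feasible equilibrium of a convex problem is a solution. So $\hat x$ is infeasible. Near $\hat x$ we have $T_ix=x-\gamma_i(\nabla F(x)+c_i\nabla p(T_i\hat x))$, and hence $D(x)=-\bar\gamma H(x-\hat x)$. Lemma A.3 applies to a small ball around $\hat x$. For slow runs from that ball,

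$$\|\bar x[k+1]-\hat x\|\le\big(1-\alpha[k]\bar\gamma\lambda_{\min}(H)\big)\|\bar x[k]-\hat x\|+\alpha[k]\varepsilon[k].$$

The last term is summable and $\sum\alpha[k]=\infty$, so $\bar x[k]\to\hat x$. □

### (2) Proofs of Lemma 6 and Theorem 7

*Lemma 6.* At a feasible equilibrium, averaging (5) gives

$$0\le\operatorname{av}c_ip(T_ix)\le-\operatorname{av}\tau_i\|D_i(x)\|^2.$$

So a feasible point is an equilibrium exactly when it is stationary for every $F+c_ip$. At a feasible point, $\partial p$ is the convex hull of $0$ and the active gradients $\nabla g_s$. Stationarity for $F+c_ip$ therefore means that a multiplier with $\|\lambda\|_1\le c_i$ exists. □

*Theorem 7(i).* Averaging (5) and using convexity of $p$ gives

$$\langle\nabla F(x),D(x)\rangle+cp(Tx)-cp(x)\le-\operatorname{av}\tau_i\|D_i(x)\|^2.$$

Lemma A.2 applies with $S=F$ and $h=cp$. The same inequality shows that $D(x)=0$ if and only if all $D_i(x)=0$.

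*Theorem 7(ii).* The function $J(u)=\operatorname{av}[c_ip(u_i)+\frac\tau2\|u_i-\bar u\|^2]$, where $\bar u=\operatorname{av}u_i$, is convex and Lipschitz on $K^N$. Thus $h(w)=\min_{\bar u=w}J(u)$ is convex, finite, and nonnegative on $K$. For $z=x-\nabla F(x)/\tau$,

$$J(u)+\frac\tau2\|\bar u-z\|^2=\operatorname{av}\Big[c_ip(u_i)+\frac\tau2\|u_i-z\|^2\Big].$$

The right side is minimized uniquely at $u_i=T_ix$. This has two consequences. First, $h(Tx)=J(T_1x,\dots,T_Nx)$, which gives (A.2). Second, $Tx$ minimizes $h+\frac\tau2\|\cdot-z\|^2$ over $K$. The optimality condition of this problem gives (A.3) with $S=F$ and $\nu=\tau$. It also identifies the equilibria with the stationary points of $F+h$. Lemma A.2 completes the proof. □

### (3) Proof of Theorem 8

The constraints will make $D$ locally equal to an arbitrary gradient field plus a fixed nonsymmetric linear map. We then embed $X$ in a field of that form.

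*Step 1 (dimension).* Modify $X$ outside a neighborhood of $\Omega$ so that it is periodic. For large $\kappa$, the matrix $\kappa I-X'^TX'$ defines a Riemannian metric on a torus. By Nash's theorem [15], every compact $C^\infty$ Riemannian manifold has a $C^\infty$ isometric embedding in some $\mathbb R^n$. So there is a smooth periodic $\psi:\mathbb R^m\to\mathbb R^n$ such that $\Phi=(X,\psi)$ satisfies

$$\Phi'^T\Phi'=\kappa I. \tag{A.4}$$

Put $d=2m+n$, and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors.

*Step 2 (separating the types).* We construct nonzero numbers $t_i$, depending only on the type, such that $\sum t_i=0$, the numbers $s_i=(1-\tau_it_i)/c_i$ are positive, and

$$(t_i-t_j)(s_i-s_j)>0\quad\text{for agents of different types.} \tag{A.5}$$

List the distinct penalties as $c^{(1)}<c^{(2)}<\cdots$; there are at least two. If $c_i=c^{(l)}$, set $t_i=\epsilon_0\,\theta_l\sqrt{\gamma_i}$. Here $\theta_l=-Q_0^{\,l}$ for $l\ge2$, with $Q_0>\sqrt{\gamma_{\max}/\gamma_{\min}}$, and $\theta_1>0$ is chosen so that $\sum t_i=0$.

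For small $\epsilon_0>0$, all $s_i$ are positive, and $c_i<c_j$ implies both $t_i>t_j$ and $s_i>s_j$. If $c_i=c_j=c^{(l)}$, then
$$t_i-t_j=\epsilon_0\theta_l(\sqrt{\gamma_i}-\sqrt{\gamma_j}),\qquad s_i-s_j=\epsilon_0\theta_l(\sqrt{\tau_j}-\sqrt{\tau_i})/c_i,$$
and these have the same sign. This proves (A.5).

Consequently, there is a strictly convex $C^1$ function $\varphi$ on $\mathbb R$ with $\varphi'(t_i)=s_i$. Put $t_0=0$ and $s_0=\varphi'(0)$, which is positive because some $t_i$ is negative. After adding a constant, $\varphi(t_i)>0$ for $0\le i\le N$. For these $i$, define

$$u_i=t_i\mathbf e_1,\qquad\ell_i(x)=\varphi(t_i)+s_i\langle\mathbf e_1,x-u_i\rangle.$$

Then $\ell_i(u_i)>\max\{0,\ell_j(u_i)\}$ whenever $t_j\ne t_i$. Choose $x^*=-t^*\mathbf e_1-\mathbf e_2$ with $t^*$ so large that all $\ell_i(x^*)<0$. Let $K$ be a cube containing $x^*$ and all $u_i$ in its interior.

*Step 3 (constraints).* Select two types with steps $\gamma<\gamma'$, forming fractions $\nu$ and $\nu'$ of the agents. Split $\mathbb R^d$ into $m$ coordinate planes and $\mathbb R^n$. We assign an orthogonal projector $P_i$ to each agent. For the two selected types, $P_i$ is the identity on $\mathbb R^n$, and on each plane it is, respectively,

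$$\begin{pmatrix}1&0\\0&0\end{pmatrix}\qquad\text{and}\qquad\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

For all other agents, $P_i=0$. Put

$$G_0(x)=\ell_0(x)+\delta\langle\mathbf e_2,x\rangle,\qquad G_i(x)=\ell_i(x)+\delta\|(I-P_i)(x-u_i)\|_\infty.$$

Each of these functions is a maximum of finitely many affine functions, which we take as the constraints. Fix $\delta>0$ so small that $s_0/\delta>t^*$, the point $x^*$ is strictly feasible, and $p=G_i>0$ near $u_i$ for $0\le i\le N$.

For $i\ge1$ and small $z$, we claim that $R_i(\gamma_i\mathbf e_1+z)=u_i+P_iz$. Indeed,

$$\tau_i(\gamma_i\mathbf e_1+z-u_i-P_iz)=c_is_i\mathbf e_1+\tau_i(I-P_i)z,$$

and this lies in $c_i\partial G_i(u_i+P_iz)$ once $\tau_i\|z\|_1\le c_i\delta$. Since $\sum u_i=0$, it follows that

$$D(x)=(\bar P-I)x-M\big(\nabla F(x)+\mathbf e_1\big) \tag{A.6}$$

whenever $x$ and $\nabla F(x)+\mathbf e_1$ are small. Here $\bar P=\operatorname{av}P_i$ and $M=\operatorname{av}\gamma_iP_i\succ0$.

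Let $Z=M^{-1/2}(\bar P-I)M^{1/2}$. Then $Z-Z^T=M^{-1/2}(\bar PM-M\bar P)M^{-1/2}$. The commutator vanishes on $\mathbb R^n$, and on each plane it equals

$$\frac{\nu\nu'(\gamma'-\gamma)}2\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

On a plane, multiplying this matrix on both sides by $M^{-1/2}$ rescales it by a positive number. Write $y=(\xi,\eta,\eta')$, where $\xi,\eta\in\mathbb R^m$ collect the first and second coordinates of the planes and $\eta'\in\mathbb R^n$. We obtain

$$Zy=\Sigma y+\beta(\eta,0,0),\qquad\Sigma=\Sigma^T,\quad\beta>0. \tag{A.7}$$

*Step 4 (embedding the field).* Define

$$\omega=\frac{\beta}{1+\kappa},\qquad r=(\eta,\eta')-\Phi(\xi),\qquad b(\xi)=\omega\Phi'(\xi)X(\xi),$$

$$\Psi(y)=\frac Q2\|r\|^2-\langle b(\xi),r\rangle,\qquad Y(y)=-\nabla\Psi(y)+\beta(\eta,0,0).$$

Let $Er=b'^Tr+\beta r_\eta$, where $r_\eta=\eta-X(\xi)$ is the first block of $r$. The matrix $E$ is bounded and independent of $Q$. By (A.4), the derivatives along $Y$ are

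$$\begin{aligned}
\dot\xi&=\Phi'^T(Qr-b)+b'^Tr+\beta\eta=\omega X+(Q\Phi'^T+E)r,\\
\dot r&=-Qr+b-\Phi'\dot\xi=-Q(I+\Phi'\Phi'^T)r-\Phi'Er.
\end{aligned}\tag{A.8}$$

Fix $Q$ so large that $\langle r,\dot r\rangle\le-\|r\|^2$. Then fix $r_0>0$ so small that $\langle\nabla W,\dot\xi\rangle<0$ whenever $W(\xi)=0$ and $\|r\|\le r_0$. Put

$$U_0=\{y:\ W(\xi)\le0,\ \|r\|^2\le r_0^2\}.$$

This set is compact and has nonempty interior. Choose $\Theta\in C_c^\infty(\mathbb R^d)$ with $\Theta(M^{1/2}y)=\Psi(y)+\frac12\langle\Sigma y,y\rangle$ near $U_0$.

*Step 5 (objective).* Let $v=\mathbf e_1-(s_0/\delta)\mathbf e_2$. Near the origin, $\partial_vp=\partial_vG_0=0$. Also $\langle x^*,v\rangle=s_0/\delta-t^*>0$. Define

$$F_0(x)=\frac{\|x-x^*\|^2}{2\langle x^*,v\rangle},\qquad\ell(x)=F_0(0)-\langle\mathbf e_1,x\rangle.$$

These functions agree at the origin, where both have derivative $-1$ along $v$. Write $x=tv+x^\perp$ with $x^\perp\perp v$. Put $\chi_\epsilon(x)=\chi(t/\epsilon,x^\perp/\epsilon^2)$, where $\chi$ is a smooth compactly supported cutoff equal to 1 near zero. Set

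$$F(x)=F_0(x)+\chi_\epsilon(x)\big(\ell(x)-F_0(x)\big)+\rho^2\Theta(x/\rho),\qquad U=\rho M^{1/2}U_0.$$

On $\operatorname{supp}\chi_\epsilon$ we have $\ell-F_0=O(\epsilon^2)$, $\partial_v(\ell-F_0)=O(\epsilon)$, and $\partial_v\chi_\epsilon=O(1/\epsilon)$. Hence $\partial_vF=-1+O(\epsilon)+O(\rho)$ there.

Choose first $\epsilon$ and then $\rho$ small. We can ensure that $\operatorname{supp}\chi_\epsilon$ lies in an open subset of $K$ where $p=G_0>0$, and that $\partial_vF<0$ on this support. We can also ensure that $U$ and $\operatorname{supp}\Theta(\cdot/\rho)$ lie in the interior of $\{\chi_\epsilon=1\}$.

For every $c\ge0$, we then have $\partial_v(F+cp)<0$ on $\operatorname{supp}\chi_\epsilon$, so no stationary point lies there. Elsewhere $F$ coincides locally with $F_0$. The only stationary point of the strictly convex function $F_0+cp$ is $x^*$. This proves (i).

*Step 6 (runs).* On $U$, both $x$ and $\nabla F(x)+\mathbf e_1=\rho\nabla\Theta(x/\rho)$ are $O(\rho)$. So (A.6) applies for small $\rho$. In the coordinates $y=\rho^{-1}M^{-1/2}x$, equations (A.6) and (A.7) show that $D$ becomes exactly $Y$. Let $\Pi x=\xi$. By (A.8), $Y=0$ forces $r=0$ and $X(\xi)=0$. As $p>0$ on $U$, this proves (ii).

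By Step 4 and Lemma A.3, $\bar x[k]$ stays in $U$ for all slow runs from $U$. Since $\langle r,\dot r\rangle\le-\|r\|^2$ and $\|\dot r\|\le C\|r\|$, Taylor expansion of (A.1) gives, for small $\bar\alpha$,

$$\|r[k+1]\|\le(1-\alpha[k]/2)\|r[k]\|+C\alpha[k](\varepsilon[k]+\alpha[k]).$$

Thus $\sum\alpha[k]\|r[k]\|<\infty$ and $r[k]\to0$. Applying $\Pi$ to (A.1) and using (A.8) gives (iii), with $\|e[k]\|\le C(\|r[k]\|+\varepsilon[k])$. □

### (4) Proof of Theorem 10

*Part (i).* Fix an equilibrium $x^\circ$. For $x\in K$, put

$$e=x-x^\circ,\quad q=\nabla F(x)-\nabla F(x^\circ),\quad z_i=e-\gamma_iq,\quad w=e+\bar\gamma q,\quad v_i=T_ix-T_ix^\circ.$$

For $F\in\mathcal F_{\mu,L}$ we have $(\mu+L)\langle q,e\rangle\ge\mu L\|e\|^2+\|q\|^2$ [16, Theorems 2.1.5 and 2.1.12]. Equivalently, $\|q-\frac{L+\mu}2e\|\le\frac{L-\mu}2\|e\|$. If $e\ne0$, embed the span of $e$ and $q$ isometrically in $\mathbb C$ and apply (7) with $\zeta=q/e$. This gives $\operatorname{av}\|z_i\|\le\|w\|$, which is trivial if $e=0$.

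Now $\operatorname{av}(2v_i-z_i)=2D(x)+w$, and $2R_i-I$ is nonexpansive. Therefore

$$\|2D(x)+w\|\le\operatorname{av}\|2v_i-z_i\|\le\operatorname{av}\|z_i\|\le\|w\|. \tag{A.9}$$

Squaring yields $\langle w,D(x)\rangle\le-\|D(x)\|^2$. The vector $w$ is the gradient of

$$S(x)=\tfrac12\|x-x^\circ\|^2+\bar\gamma\big(F(x)-F(x^\circ)-\langle\nabla F(x^\circ),x-x^\circ\rangle\big).$$

By Lemma A.2 with $h=0$, all limit points are equilibria, and $S(\bar x[k])$ converges for each equilibrium $x^\circ$. Take $x^\circ$ to be a limit point. Then $S(\bar x[k])\to0$, and $S\ge\frac12\|\cdot-x^\circ\|^2$ shows that the run converges.

Next let $c_{\min}>\Lambda$, and take $x^\circ=x^*$ as in (2). Then $T_ix^*=x^*$ for all $i$. Combining (4) at $u=x^*$ with (2) at $u=T_ix$ gives

$$\|z_i\|^2-\|2v_i-z_i\|^2=4\langle z_i-v_i,v_i\rangle\ge4\gamma_i(c_i-\Lambda)p(T_ix).$$

If $x$ is an equilibrium, equality holds throughout (A.9), so every $T_ix$ is feasible. Their average $x$ is then feasible. By Lemma 6 and convexity, it solves (1).

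*Part (ii).* Identify $\mathbb R^2$ with $\mathbb C$, and put $\zeta_c=(L+\mu)/2$. The inequality in (7) holds for all real $\zeta\ge0$, and it is strict at $\zeta_c$. Move from a violating point straight toward $\zeta_c$, and let $\zeta_0$ be the first point of equality. It is nonreal and lies in the open disk. Take a violating point $\zeta$ close to $\zeta_0$, and put

$$z_i=1-\gamma_i\zeta,\qquad w=1+\bar\gamma\zeta,\qquad\theta=\frac{|w|}{\operatorname{av}|z_i|}<1,$$

$$u_i=\frac12\Big(z_i+\theta|z_i|\frac w{|w|}\Big),\qquad s_i=z_i-u_i.$$

Then $\operatorname{av}u_i=1$ and $\langle s_i,u_i\rangle=\frac14(1-\theta^2)|z_i|^2>0$.

Let $\phi_i\in(0,\pi)$ be the angle between $w$ and $z_i$. The line $\gamma\mapsto1-\gamma\zeta$ misses the origin and passes through $w$ at $\gamma=-\bar\gamma$. So $\phi_i$ increases strictly with $\gamma_i$. The same holds at $\zeta_0$, where $\theta=1$ and

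$$4\langle s_i,u_j\rangle=|z_i||z_j|\big(\cos(\phi_i-\phi_j)-1+\cos\phi_i-\cos\phi_j\big)<0\quad\text{if }\gamma_i>\gamma_j.$$

By continuity, these inner products are still negative at $\zeta$.

Define $g_i(u)=M_i\langle s_i,u-u_i/2\rangle$, where $M_i>0$ depends only on $\gamma_i$. Then $g_i(0)<0<g_i(u_i)$, and $g_i(u_j)<0$ whenever $\gamma_j<\gamma_i$. Choose the $M_i$ in order of increasing $\gamma_i$, each so large that $g_i(u_i)>g_j(u_i)$ whenever $\gamma_j<\gamma_i$. Then $p=g_i$ near $u_i$.

Set $c_i=\tau_i/M_i$, and let $K$ be a large square centered at 0. Take $F(x)=\frac12\langle Hx,x\rangle$ with $Hx=\zeta_cx+(\zeta-\zeta_c)\overline{x}$, where the bar denotes complex conjugation. This real-linear map is symmetric, its eigenvalues $\zeta_c\pm|\zeta-\zeta_c|$ lie in $(\mu,L)$, and $\nabla F(1)=\zeta$.

Since $\tau_i(z_i-u_i)=c_i\nabla g_i$, we have $T_i1=u_i$. Thus 1 is an equilibrium, while the solution is the strictly feasible point 0. Lemma A.4 applies.

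*Part (iii).* For $\mu=0$, the disk is $\{|\zeta|^2\le L\operatorname{Re}\zeta\}$. We have

$$\operatorname{av}|1-\gamma_i\zeta|^2-|1+\bar\gamma\zeta|^2=\sigma^2|\zeta|^2-4\bar\gamma\operatorname{Re}\zeta,$$

so (8) implies (7) by the Cauchy–Schwarz inequality. Conversely, on the boundary circle, $|1-\gamma\zeta|^2=1+(\gamma^2-2\gamma/L)|\zeta|^2$ for real $\gamma$. As $\zeta\to0$ along this circle,

$$\operatorname{av}|1-\gamma_i\zeta|-|1+\bar\gamma\zeta|=\tfrac12(\sigma^2-4\bar\gamma/L)|\zeta|^2+O(|\zeta|^4).$$

Hence (7) implies (8). □

### (5) Proof of Theorem 11

*Part (i).* Let $x^*$ be any solution, $e=x-x^*$, and $\Gamma=\gamma_{\max}$. Convexity and (2) give $\langle\nabla F(x),e\rangle\ge F(x)-F(x^*)\ge-\Lambda p(x)$. Multiplying (4) at $u=x^*$ by $\gamma_i$ therefore yields

$$\langle e+\gamma_i\nabla F(x),D_i\rangle+\gamma_ic_ip(T_ix)+\|D_i\|^2\le\gamma_i\Lambda p(x).$$

Add (5) multiplied by $\Gamma-\gamma_i$, discarding its nonpositive right side:

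$$\langle e+\Gamma\nabla F(x),D_i\rangle+\Gamma c_ip(T_ix)+\|D_i\|^2\le\big[\Gamma\Lambda+(\Gamma-\gamma_i)(c_i-\Lambda)\big]p(x).$$

By (9), the average of the bracket is at most $\Gamma c_{\min}$. Also, $\operatorname{av}c_ip(T_ix)\ge c_{\min}p(Tx)$. With $S=\frac12\|\cdot-x^*\|^2+\Gamma(F-F(x^*))$ and $h=\Gamma c_{\min}p$, we obtain

$$\langle\nabla S(x),D(x)\rangle+h(Tx)-h(x)\le-\operatorname{av}\|D_i(x)\|^2.$$

By Lemma A.2, every limit point is an equilibrium. At an equilibrium, this inequality forces all $D_i=0$. The point thus minimizes $F+c_{\min}p$ and solves (1).

Now take $x^*$ to be a limit point. Then $(S+h)(\bar x[k])\to0$. By (2), $S+h\ge\frac12\|\cdot-x^*\|^2$ on $K$, so the run converges.

*Part (ii).* Index the two types by 1 and 2, with fractions $n_1,n_2$ and $\tau_1\ge\tau_2$. Failure of (9) forces $\tau_1>\tau_2$ and $c_1>c_2$. With $\tilde\tau=n_2\tau_1+n_1\tau_2$, the failure reads $(1-\tilde\tau/\tau_1)(c_1-\Lambda)>c_2-\Lambda$. So there is $t$ with

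$$\frac{c_1-\Lambda}{\tau_1}<t<\frac{c_1-c_2}{\tilde\tau}.$$

For small $\epsilon>0$, put $K=[-2,2]^2$ and

$$\Delta=\epsilon(t,1),\quad u_1=(1,\epsilon^2),\quad u_2=u_1+\Delta,\quad\hat x=u_1+n_2\Delta,$$

$$a_1=(0,1),\quad a_2=(c_1a_1-\tilde\tau\Delta)/c_2,\quad g_j=\langle a_j,\cdot\rangle.$$

The point $(0,-1)$ is strictly feasible. Moreover,

$$g_1(u_1)=\epsilon^2,\qquad g_2(u_1)=-\epsilon\tilde\tau t/c_2+O(\epsilon^2),$$

$$g_1(u_2)=\epsilon+\epsilon^2,\qquad g_2(u_2)=\epsilon(c_1-\tilde\tau t)/c_2+O(\epsilon^2).$$

Since $c_1-\tilde\tau t>c_2$, we have $p=g_j$ near $u_j$.

Let $q=n_2\tau_1\Delta-(c_1-\Lambda)a_1$. Then
$$\langle q,\hat x\rangle=\epsilon n_2(\tau_1t-c_1+\Lambda)+O(\epsilon^2)>0.$$
Hence $H=I-\hat x\hat x^T/\|\hat x\|^2+qq^T/\langle q,\hat x\rangle$ is positive definite, and $H\hat x=q$. Take $F(x)=\frac12\langle Hx,x\rangle-\Lambda\langle a_1,x\rangle$. The origin is the solution, with multiplier $(\Lambda,0)$.

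Substitution gives $\nabla F(\hat x)+\tau_j(u_j-\hat x)+c_ja_j=0$ for $j=1,2$. Thus agents of type $j$ respond with $u_j$. Since $n_1u_1+n_2u_2=\hat x\ne0$, Lemma A.4 applies. □

### (6) Proof of Corollary 12

(i) Put $\gamma_-=1/\tau_+$ and $\gamma_+=1/\tau_-$. Averaging $(\gamma_+-\gamma_i)(\gamma_i-\gamma_-)\ge0$ gives

$$\frac{\sigma^2}{\bar\gamma}\le\gamma_++\gamma_--\bar\gamma-\frac{\gamma_+\gamma_-}{\bar\gamma}\le(\sqrt{\gamma_+}-\sqrt{\gamma_-})^2.$$

Profiles supported on the endpoints with $\bar\gamma\to\sqrt{\gamma_+\gamma_-}$ approach equality. Now apply Theorem 10.

(ii) The left side of (7) is convex in $(\gamma_i)$, and the right side depends only on $\sum\gamma_i$. By convexity and continuity, (7) holds for all positive steps exactly when it holds for all vectors $(\gamma,0,\dots,0)$ with $\gamma>0$. With $z=\gamma\zeta$, this means

$$N-1+|1-z|\le|N+z|\quad\text{whenever}\quad\operatorname{Re}z\ge\frac{2\sqrt{\mu L}}{\mu+L}|z|.$$

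After squaring, the first inequality becomes $(N-1)(|1-z|-1)\le(N+1)\operatorname{Re}z$. It holds on the whole cone if and only if $2\sqrt{\mu L}/(\mu+L)\ge(N-1)/(N+1)$. Sufficiency follows from $|1-z|-1\le|z|$, and necessity from letting $|z|\to\infty$ on a boundary ray. Rearranging gives the stated bound, and Theorem 10 applies.

(iii) The left side of (9) is at most $(1-\tau_-/\tau_+)(c_+-\Lambda)$, which proves sufficiency. If the stated inequality fails, give $N-1$ agents the pair $(c_+,\tau_+)$ and one agent the pair $(c_-,\tau_-)$. For large $N$, condition (9) fails, and Theorem 11(ii) applies. □

## References

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, pp. 48–61, 2009.

[2] P. Di Lorenzo and G. Scutari, "NEXT: in-network nonconvex optimization," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 2, pp. 120–136, 2016.

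[3] J. Li, C. Gu, Z. Wu, and C. Wu, "Distributed optimization methods for nonconvex problems with inequality constraints over time-varying networks," *Complexity*, 2017.

[4] S. D. Sharma, B. M. Idrees, L. Arora, and K. Rajawat, "Decentralized stochastic constrained optimization via prox-linearization," arXiv:2601.20345, 2026.

[5] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *Journal of Mathematical Analysis and Applications*, vol. 425, pp. 55–70, 2015.

[6] S. Bartz, M. N. Dao, and H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms," *Journal of Global Optimization*, vol. 82, pp. 351–373, 2022.

[7] J. Bolte, "Continuous gradient projection method in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 119, pp. 235–259, 2003.

[8] B. Abbas and H. Attouch, "Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator," *Optimization*, vol. 64, pp. 2223–2252, 2015.

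[9] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Transactions on Signal Processing*, vol. 67, pp. 4494–4506, 2019.

[10] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," arXiv:2109.03973, 2021.

[11] H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, "The proximal average: basic theory," *SIAM Journal on Optimization*, vol. 19, pp. 766–785, 2008.

[12] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry," *Mathematical Programming*, vol. 194, pp. 569–619, 2022.

[13] S. N. Afriat, "The construction of utility functions from expenditure data," *International Economic Review*, vol. 8, pp. 67–77, 1967.

[14] T. Tao, "On the universality of potential well dynamics," *Dynamics of Partial Differential Equations*, vol. 14, pp. 219–238, 2017.

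[15] J. Nash, "The imbedding problem for Riemannian manifolds," *Annals of Mathematics*, vol. 63, pp. 20–63, 1956.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
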